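# A Chernoff Bound for the Empirical Entropy of Hidden Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a stationary irreducible Markov chain with $m$ states and eigenvalue gap $\epsilon$ emit one of $k\le m$ labels at each step. Let $V_n$ be $-1/n$ times the logarithm of the probability of the first $n$ labels. We prove that $V_n$ differs from the entropy rate by at least $\gamma\le\log k$ with probability at most
$$6\exp\Big(-\frac{c\,\gamma^2n}{\log k\log m+\epsilon^{-1}\log^2k}\Big),$$
where $c$ is an absolute constant. The labelling is arbitrary and the chain need not be reversible. Gillman proved a bound of this type for unifilar walks on unweighted graphs and asked for an extension.

His exponent does not depend on $m$. We show that this feature cannot be kept. For certain bounded-degree expanders, labelled from a fixed large alphabet, the exponent at a fixed $\gamma$ has order $1/\log m$.

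We then consider general stationary sources on a finite alphabet. If the $\phi$-mixing coefficients are summable, $V_n$ obeys a Chernoff bound. If the $\beta$-mixing coefficients are summable, it obeys the central limit theorem. In contrast, exponential decay of maximal correlation implies no rate of convergence for $V_n$.

## 1 Introduction

### 1.1 Overview

A black box emits labels according to the states of a hidden Markov chain. An observer records $n$ labels and asks an oracle for the probability of that string. By the Shannon–McMillan theorem, the *empirical entropy* $V_n$ computed from the answer converges to the entropy rate $H$. We want to know how large $n$ must be, in terms of the structure of the chain.

Gillman [Gi, Corollary 1] answered this for a random walk on an unweighted graph with a *unifilar* labelling, in which the current vertex and the next label determine the next vertex. There $V_n$ is essentially the average log-degree along the walk, so his Chernoff bound for expanders applies. He asked for the corresponding estimate for a larger class of sources, and for the structural properties that govern it [Gi, Sections 2.4 and 4.2].

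Without unifilarity, the probability of a string is a sum over exponentially many trajectories. It can depend on arbitrarily long stretches of the string, and changing one label can make it vanish. Thus $V_n$ is neither a sample average nor a Lipschitz function of the labels.

### 1.2 The Main Result

Theorem 1 gives a Chernoff bound for $V_n$ for every stationary irreducible hidden Markov chain. For a fixed alphabet its exponent has order
$$\frac{\gamma^2n}{\log m+1/\epsilon}.$$
So $O(\log m)$ steps suffice for any labelled expander, at fixed accuracy and confidence.

The reason is Theorem 2. Every labelled chain has a function $g$ on its states, with $0\le g\le2\log k$ and stationary mean $H$, whose sample average tracks $V_n$. The error has Gaussian tails at a scale depending only on $m$, $k$ and $n$. This holds from any start and needs no mixing.

For a fixed large alphabet, both terms in the denominator are necessary. The term $1/\epsilon$ is the time the chain needs to forget its state. The term $\log m$ is the time an observer needs to find the state again after losing it. Theorem 3 shows that the second effect occurs even on unweighted expanders of bounded degree.

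Theorems 4 and 5 ask which mixing conditions, by themselves, give a rate in the Shannon–McMillan theorem. Summable mixing in total variation does. Exponential mixing in $L^2$ does not.

Our results concern convergence rates and do not settle the inference problems of [Gi]. We also do not prove tightness for 0-1 labels, or in the dependence on $k$.

### 1.3 Methods

Cutting a string in two and revealing the hidden state at the cut changes its information content by about $\log m$ at most. We cut at all dyadic scales. At each scale the centered changes form a martingale, and their conditional means are functions of single states. Averaging over translations of the grid assembles those means into $g$.

For general sources we use a coupling to show that the entropy of the whole future depends only boundedly on the past.

### 1.4 Previous Work

The bound of [Gi] for sample averages was sharpened by León and Perron [LP] and extended to non-reversible chains by Fan, Jiang and Sun [FJS]. We use their inequality as a black box.

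Concentration of Lipschitz functions of Markov and hidden Markov chains is treated in [Ma, Kon, Pa]. Marton and Shields [MS] connected such concentration to exponential rates in the Shannon–McMillan theorem. Combining [Ma] with Fano's inequality gives an exponent of order $\gamma^2n/(t\log^2(k/\gamma))$, where the mixing time $t$ can be $\epsilon^{-1}\log m$ or more. That bound is vacuous at the Gaussian scale $\gamma\asymp n^{-1/2}$. Han [Han] proved a central limit theorem and a variant of the Chernoff bound for hidden Markov models, under regularity assumptions and with constants depending on the model.

Ibragimov [Ib] proved a central limit theorem for $V_n$ assuming strong mixing together with a rate at which conditional probabilities forget the past. See [Kt] for its use in coding. Haydn [Hay] removed the second assumption when the $\beta$-mixing coefficients decay like a sufficiently high power. On finite alphabets, Theorem 4 requires only summability. Theorem 5 shows that the second assumption cannot be dropped under strong mixing, even at an exponential rate.

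The near-additivity of information is also used in [Hay]. The coupling in Lemma 4 is Goldstein's [Gol], and the martingale approximation in Theorem 4 follows Gordin [Gor].

### 1.5 Organization

Section 2 proves the Chernoff bound. Section 3 proves the lower bounds. Section 4 treats general sources, and Section 5 lists open questions.

## 2 The Main Theorem

### Preliminaries

Logarithms are natural. Let $x_0,x_1,\dots$ be a Markov chain on $m$ states with transition matrix $P$. Let $y_t=\chi(x_t)$, where $\chi$ takes values in an alphabet of size $k$ and $2\le k\le m$. Put
$$f_n=-\log\Pr[y_1\cdots y_n],\qquad V_n=f_n/n.$$
Probabilities inside logarithms are always evaluated at the realized values. For a stationary chain, $H=\lim \mathrm EV_n$.

Suppose $P$ is irreducible, with stationary distribution $\pi$ and time reversal $P^*$. Let $\lambda_2$ be the second largest eigenvalue of $(P+P^*)/2$. The *eigenvalue gap* is $\epsilon=1-\max(\lambda_2,0)$. For a random walk on a weighted graph this is the usual gap, capped at 1.

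We use the following result of [LP, FJS]. For the stationary chain, any $g$ with values in $[0,G]$, and any real $\theta$,
$$\mathrm E\exp\Big(\theta\sum_{t<n}(g(x_t)-\mathrm E_\pi g)\Big)\le\exp\Big(\frac{\theta^2nG^2}{4\epsilon}\Big).\tag{2.1}$$

### Main Theorem

**Theorem 1** *For a stationary irreducible chain with any labelling, any $n\ge1$, and $0<\gamma\le\log k$,*
$$\Pr[|V_n-H|\ge\gamma]\le4\exp\Big(-\frac{\gamma^2n}{4800\log k\log m}\Big)+2\exp\Big(-\frac{\gamma^2n\epsilon}{16\log^2k}\Big).\tag{2.2}$$

**Remarks.** (i) One oracle query, on a sample string of length
$$O\big(\gamma^{-2}(\log k\log m+\epsilon^{-1}\log^2k)\log(2/\delta)\big),$$
estimates $H$ within $\gamma$ with probability at least $1-\delta$.

(ii) At most $e^{n(H+\gamma)}$ strings have $V_n\le H+\gamma$. Hence (2.2) bounds the error probability of an optimal fixed-length code of rate $H+\gamma$.

### Reducing the Problem to a Sample Average

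**Theorem 2** *For every transition matrix and labelling there is a function $g$ on the states, with $0\le g\le2\log k$, having the following properties.*

*(a) For every stationary distribution $\pi$, the entropy rate of the labels is $\mathrm E_\pi g$.*

*(b) For every initial distribution, every $n\ge1$, and $|\theta|\le1/(800\log m)$,*
$$\mathrm E\exp\Big(\theta\Big(f_n-\sum_{t<n}g(x_t)\Big)\Big)\le2\exp(300\,\theta^2n\log k\log m).$$

In (b), $f_n$ is computed under the given initial distribution.

*Proof of Theorem 1.* If $|V_n-H|\ge\gamma$, then either $f_n-\sum g(x_t)$ or $\sum g(x_t)-nH$ has absolute value at least $\gamma n/2$. In the first case apply Markov's inequality to Theorem 2(b) with $\theta=\pm\gamma/(1200\log k\log m)$. In the second, apply it to (2.1) with $G=2\log k$ and $\theta=\pm\gamma\epsilon/(4\log^2k)$. ∎

### Proof of Theorem 2

Say that a real random variable $Z$ has *size $B$* if $\mathrm Ee^{-Z}\le1$ and $\mathrm Ee^Z\le e^B$.

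**Lemma 1** *Let $Z$ have size $B$. Then $0\le \mathrm EZ\le B$, and $\log \mathrm Ee^{\theta Z}\le|\theta|B$ for $|\theta|\le1$. If $B\ge1/2$ and $|\theta|\le1/(2B)$, then*
$$\log \mathrm Ee^{\theta(Z-\mathrm EZ)}\le6\theta^2B^2.$$

*Proof.* Jensen's inequality gives the bounds on $\mathrm EZ$. It also gives $\mathrm Ee^{\theta Z}\le e^{\theta B}$ and $\mathrm Ee^{-\theta Z}\le1$ for $0\le\theta\le1$.

Consequently $W=(Z-\mathrm EZ)/(2B)$ satisfies $\mathrm Ee^{\pm W}\le\sqrt e$. For $|v|\le1$, the power series gives
$$e^{vW}\le1+vW+v^2(e^W+e^{-W}-2).$$
Thus $\mathrm Ee^{vW}\le1+1.3v^2$. Take $v=2B\theta$. ∎

Let $\mathcal F_a$ be generated by $x_0,\dots,x_a$. For $a\le c$ put
$$F(a,c)=-\log\Pr[y_{a+1}\cdots y_c\mid x_a],$$
so that $F(a,a)=0$. Given $\mathcal F_a$, this variable has size $(c-a)\log k$. The next lemma bounds the effect of cutting.

**Lemma 2** *Let $0=a_1<a_2<\dots<a_{r+1}=n$, and put $K=f_n-\sum_{i\le r}F(a_i,a_{i+1})$. Then $K$ has size $r\log m$. If $x_0$ is deterministic, it has size $(r-1)\log m$.*

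*Proof.* Let $w_i$ be the labels emitted in $(a_i,a_{i+1}]$, and let $z_i=x_{a_i}$. Then
$$e^{-K}=\prod_i\frac{\Pr[w_i\mid w_1\cdots w_{i-1}]}{\Pr[w_i\mid z_i]}.$$
Given $\mathcal F_{a_i}$, the earlier factors are fixed and the $i$th has mean at most 1. Hence $\mathrm Ee^{-K}\le1$.

In the other direction, summing over possible values,
$$\mathrm Ee^K=\sum_{z,w}\frac{\Pr[z,w]}{\Pr[w]}\prod_i\Pr[w_i\mid z_i]\le\sum_z\sum_w\prod_i\Pr[w_i\mid z_i].$$
This is at most the number of possible sequences $z$. ∎

For $a\le a'\le c$ define the *defect*
$$D(a,a',c)=F(a,c)-F(a,a')-F(a',c).$$
Apply Lemma 2 with $r=2$ to the chain started at $x_a$. It shows that the defect has size $\log m$ given $\mathcal F_a$. If $a'$ is an endpoint, the defect is zero.

**The function $g$.** Set
$$L=\Big\lceil\frac{\log m}{\log k}\Big\rceil,\qquad B=L\log k,\qquad \ell_j=2^jL.$$
Then $\log m\le B\le2\log m$. Define
$$g_0(x)=\mathrm E_xF(0,L),\qquad g_j(x)=\mathrm E_xD(0,\ell_{j-1},\ell_j)\quad(j\ge1),\qquad g=\sum_{j\ge0}\frac{g_j}{\ell_j}.$$
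By Lemma 1, $0\le g_j\le B$, and so $0\le g\le2\log k$.

In stationarity, put $h(\ell)=\mathrm EF(0,\ell)$. Then $\mathrm E_\pi g_j=h(\ell_j)-2h(\ell_{j-1})$ for $j\ge1$. The partial sum of $\mathrm E_\pi g$ through level $J$ therefore telescopes to $h(\ell_J)/\ell_J$. Lemma 2 gives $0\le \mathrm Ef_\ell-h(\ell)\le\log m$, so this tends to $H$. This proves (a).

**The decomposition.** Fix $\theta\ne0$ in the stated range, and let $u=|\theta|B\le1/400$. Choose $J$ with $1/u\le2^J<2/u$.

Fix a shift $s\in\{0,\dots,\ell_J-1\}$. The *cells of level $j$* are the intervals $[a,a+\ell_j]\cap[0,n]$ with $a\equiv s\pmod{\ell_j}$. At most $n/\ell_j+2$ of them have positive length.

Let $T_j$ be the sum of $F$ over the cells of level $j$, and put $T_{-1}=0$. Then
$$f_n=\sum_{j=0}^J(T_j-T_{j-1})+K,$$
where $K=f_n-T_J$ has size $(n/\ell_J+2)B$ by Lemma 2.

The difference $T_j-T_{j-1}$ has one term for each cell of level $j$. This term is a value of $F$ when $j=0$ and a defect when $j\ge1$. In either case it has size $B$ given the trajectory up to the left end of its cell, and it is determined by the trajectory up to the right end.

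Subtract these conditional means, and call the resulting sum $M_j$. Applying Lemma 1 one cell at a time gives
$$\log \mathrm Ee^{\theta'M_j}\le6\theta'^2B^2(n/\ell_j+2)\qquad\text{for }|\theta'|\le\frac1{2B}.\tag{2.3}$$

For an untruncated cell starting at $a$, the conditional mean is $g_j(x_a)$. At most two cells are truncated. So the conditional means add up to
$$\sum_{0\le a<n,\ a\equiv s\ (\mathrm{mod}\ \ell_j)}g_j(x_a)$$
with error at most $2B$. The average of this sum over $s$ is $\sum_{t<n}g_j(x_t)/\ell_j$. The levels above $J$ contribute at most $B/\ell_J$ to $g$. Hence
$$f_n-\sum_{t<n}g(x_t)=\operatorname{avg}_s\Big(\sum_{j\le J}M_j+K\Big)+R,\qquad |R|\le2B(J+1)+\frac{nB}{\ell_J}.\tag{2.4}$$

**Summing the scales.** The functional $\Lambda(Z)=\log \mathrm Ee^{\theta Z}$ is convex, and $\Lambda(0)=0$. Put $p_j=2^{-j/2}/7$, so that $\sum p_j<1/2$. For $j\le J$,
$$\frac{|\theta|}{p_j}\le\frac{7\sqrt{2u}}B\le\frac1{2B}.$$
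Thus (2.3) applies with $\theta'=\theta/p_j$. For each shift, it and Lemma 1 give
$$\begin{aligned}
\Lambda\Big(\sum_jM_j+K\Big)&\le\sum_jp_j\Lambda(M_j/p_j)+\tfrac12\Lambda(2K)\\
&\le42u^2\sum_{j\le J}2^{j/2}\Big(\frac n{2^jL}+2\Big)+u\Big(\frac n{\ell_J}+2\Big)\\
&\le145\,\frac{u^2n}L+407u^{3/2}+2u.
\end{aligned}$$
By convexity the same bound holds for the average over shifts. Also,
$$|\theta R|\le2u(\log_2(1/u)+2)+u^2n/L.$$
For $u\le1/400$, the terms not involving $n$ total less than $\log2$. Finally,
$$u^2/L=\theta^2B\log k\le2\theta^2\log k\log m.$$
Substituting in (2.4) proves (b). ∎

## 3 Expansion Is Not Enough

The term $1/\epsilon$ is easily seen to be necessary. Take two pairs of states. At each step switch pairs with probability $\epsilon/2$, and then choose a uniform state of the current pair. The gap is $\epsilon$. Label the first pair $0,0$ and the second $1,2$, so that $H\ge\frac12\log2$. The string $0^n$ has probability at least $\frac12e^{-\epsilon n}$, and on it $V_n\le\epsilon+(\log2)/n$.

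We now show that $\log m$ is necessary too.

**Theorem 3** *There are absolute constants $k_0$, $\gamma_0>0$ and $C$ with the following property. For infinitely many $m$, there is an unweighted, non-bipartite, $300$-regular graph on $m$ vertices, with gap at least $1/7$ and at most $k_0$ labels, whose stationary walk satisfies*
$$\Pr[V_n\le H-\gamma_0]\ge e^{-Cn/\log m}\qquad\text{for all }n\ge C\log m.$$

**Explanation.** Two tokens walk on an expander, and the observer watches only one. About once in every $\Theta(\log m)$ steps they trade places. Locating the newly visible token then costs $\Omega(\log m)$ units of information. The trades therefore contribute a constant to the entropy rate, although they are rare enough to be avoided cheaply.

### The Construction

Put $d=100$. For every large even $N$ there is a simple $d$-regular graph on $N$ vertices whose random walk has all nontrivial eigenvalues in $[-1/2,1/2]$ [Fr]. Let $G$ be such a graph on $N$ vertices. Let $G'$ be one on $T=6\lceil\log_2(2N)\rceil$ vertices, and fix an edge $e$ of $G'$.

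The states are the triples $(u,v,r)\in G\times G\times G'$, so $m=N^2T$. A step chooses one of the three coordinates uniformly and moves it to a uniform neighbor. When $r$ crosses $e$, the values of $u$ and $v$ are also exchanged. We call such a step a *trade*.

This is the random walk on an undirected $3d$-regular graph. The graph contains $G$, so it is not bipartite. It also has the Cartesian product of $G$, $G$ and $G'-e$ as a spanning subgraph. Deleting an edge lowers a Laplacian eigenvalue by at most 2. The gap is therefore at least $(d/2-2)/(3d)>1/7$.

Choose colorings $c$ of $G$ and $c'$ of $G'$, with $d^2+1$ colors each, in which distinct vertices within distance two have different colors. The label of $(u,v,r)$ is
$$(c(u),\,b(u),\,c'(r)),$$
where $b$ is given by the next lemma.

**Lemma 3** *Let $\ell+1=\lfloor\log N/(12\log d)\rfloor$, and let $z_0,\dots,z_\ell$ be a stationary walk on $G$. For large $N$ there is a function $b:G\to\{1,\dots,d^6\}$ such that the mutual information between $z_0$ and $(c(z_t),b(z_t))_{t\le\ell}$ is at least $(\log N)/13$.*

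*Proof.* Choose $b$ uniformly at random. Fix a walk $w$ of length $\ell$ that visits $\nu(w)$ distinct vertices. An independent stationary walk $w'$ meets $w$ with probability at most $(\ell+1)^2/N\le d^{-6\nu(w)}$. If the walks are disjoint, their $b$-sequences agree with probability at most $d^{-6\nu(w)}$.

By Jensen's inequality, the entropy of the $b$-sequence, averaged over $b$, is at least $6\,\mathrm E\nu\log d-\log2$.

The probability that $z_t$ repeats an earlier vertex is at most
$$\sum_{s=2}^{\ell}(1/N+2^{-s})\le2/3.$$
So $\mathrm E\nu\ge(\ell+1)/3$, and for some $b$ the entropy is at least $2\ell\log d$.

Given $z_0$, the labels determine the walk and have entropy exactly $\ell\log d$. The mutual information is thus at least $\ell\log d\ge(\log N)/13$. ∎

### Proof of Theorem 3

Put $h_0=\log3+\frac23\log d$. The stationary probability of a trade is $p=2/(3dT)$.

**Claim 1** *There is an absolute $\gamma_0>0$ such that $H\ge h_0+3\gamma_0$ for all large $N$.*

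*Proof.* Let the *schedule* $S$ record which coordinate moves at each step, together with the path of $r$. The colorings ensure that $x_0$ and the labels determine $S$. The entropy of $S$ given $x_0$ is $n(\log3+\frac13\log d)$.

Condition on $S$ and $x_0$, and divide time into epochs at the trades. In an epoch with $j$ moves of $u$, we see the labels of a $j$-step walk on $G$ from some vertex $z_0$. Given the earlier labels, their entropy is $j\log d$ plus their conditional mutual information with $z_0$. The terms $j\log d$ and the entropy of $S$ have expected total $nh_0$.

Call a trade *good* if the preceding epoch has at least $T/6$ moves of $v$ and the following epoch has at least $T/6\ge\ell$ moves of $u$. The moves of $v$ are unseen. After a good trade, the conditional distribution of $z_0$ therefore gives every vertex probability at least
$$1/N-2^{-T/6}\ge1/(2N).$$
Mutual information is nonnegative and concave in the distribution of $z_0$. By Lemma 3, each good trade contributes at least $(\log N)/26$.

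It remains to count good trades. The nontrivial eigenvalues of the chain $r_t$ lie in $[0,5/6]$. Given a trade at time $t$, another occurs in the next $T$ steps with probability at most
$$\frac1{3d}\sum_{s=0}^{T-1}2\Big(\frac1T+\Big(\frac56\Big)^s\Big)\le\frac{14}{300}.$$
By reversibility the same holds for the preceding $T$ steps.

The choices of coordinate at other times are independent and uniform even given this trade, since $r_{t-1}$ is uniform whatever the earlier choices were. So for large $N$ a trade is good with probability at least $1/2$, except within $T$ steps of either end. Letting $n\to\infty$ gives
$$H\ge h_0+\frac p2\cdot\frac{\log N}{26}.$$
Since $T=O(\log N)$, the claim follows. ∎

Now consider a trajectory with no trade. Changing the destinations of its $v$-moves does not change its labels. Therefore
$$f_n\le\log m+\sum_{t=1}^na_t,$$
where $a_t=\log3$ for a move of $v$ and $a_t=\log3d$ otherwise.

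Unconditionally, the $a_t$ are independent and bounded, with mean $h_0$. So $\sum a_t>n(h_0+\gamma_0)$ has probability at most $e^{-c_1n}$, for an absolute $c_1>0$.

Let $A$ be the transition matrix with the entries for trades set to zero. It is symmetric. For even $n$, Jensen's inequality applied to its spectral measure gives
$$\Pr[\text{no trade}]=\langle\mathbf 1,A^n\mathbf 1\rangle_\pi\ge\langle\mathbf 1,A\mathbf 1\rangle_\pi^n=(1-p)^n.$$
The probability is thus at least $(1-p)^{n+1}$ for every $n$.

For $n\ge(\log m)/\gamma_0$, Claim 1 now gives
$$\Pr[V_n\le H-\gamma_0]\ge(1-p)^{n+1}-e^{-c_1n}.$$
Since $p=\Theta(1/\log m)$, the theorem follows for large $N$. ∎

## 4 General Sources

Let $(y_t)_{t\in\mathbb Z}$ be any stationary source on $k\ge2$ letters. Define $f_n$, $V_n$ and $H$ as before, and put $\kappa=\log k$.

A *past* $\omega$ is a finite or infinite string ending at time 0. Let $\delta_t(\omega)$ be the total variation distance between the law of $y_{t+1},y_{t+2},\dots$ given $\omega$ and its unconditional law. Put
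$$\tau(\omega)=1+\sum_{t\ge0}\delta_t(\omega).$$
The usual mixing coefficients are $\phi(t)=\operatorname{ess\,sup}\delta_t$ and $\beta(t)=\mathrm E\delta_t$, taken over infinite pasts.

### Mixing in Total Variation

**Theorem 4** *(a) Suppose $\tau(\omega)\le\tau<\infty$ for every finite past of positive probability. (One may take $\tau=1+\sum\phi(t)$ if this is finite.) Then for $0<\gamma\le\log k$,*
$$\Pr[|V_n-H|\ge\gamma]\le12\exp\Big(-\frac{\gamma^2n}{1536\,\tau\log^2k}\Big).$$

*(b) If $\sum\beta(t)<\infty$, then $\sqrt n\,(V_n-H)$ converges in distribution to $N(0,\sigma^2)$ for some $0\le\sigma^2<\infty$.*

Let $H_j(\omega)$ be the entropy of $y_1\cdots y_j$ given the particular past $\omega$. Let $H_j$ be the unconditional entropy.

**Lemma 4** *For all $j$, $\ |H_j(\omega)-H_j|\le3\kappa\,\tau(\omega)$.*

*Proof.* Couple the two laws on strings of length $j$ in stages $t=0,\dots,j$. At stage $t$, group the strings by their last $j-t$ letters, and match as much unmatched mass as possible within each group.

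Earlier matches stay within these groups and remove equal mass from the two laws. So the mass unmatched after stage $t$ equals the total variation distance between the laws of the suffixes. This is at most $\delta_t(\omega)$.

Let $S$ be the stage at which the pair is matched. Then $\mathrm ES\le\tau(\omega)-1$. Either string is determined by the other, by $S$, and by its own first $S$ letters. The entropy of $S$ is at most $1+\log(1+\mathrm ES)\le\tau(\omega)$. The two entropies therefore differ by at most $\tau(\omega)+\kappa\,\mathrm ES\le3\kappa\,\tau(\omega)$. ∎

For a random infinite past, $\mathrm EH_j(\omega)=jH$. The same value is the limit for random finite pasts of increasing length. Hence
$$0\le H_j-jH\le\begin{cases}3\kappa\tau&\text{in case (a)},\\3\kappa\,\mathrm E\tau(\omega)&\text{in case (b)}.\end{cases}\tag{4.1}$$

*Proof of Theorem 4(a).* Consider the martingale
$$\mathrm E[f_n\mid y_1\cdots y_t]=f_t+H_{n-t}(y_1\cdots y_t)$$
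in blocks of $\lceil\tau\rceil$ steps. Its increment from $t$ to $t'$ is the conditional centering of
$$Z=(f_{t'}-f_t)+\big(H_{n-t'}(y_1\cdots y_{t'})-H_{n-t'}+3\kappa\tau\big).$$
The first term has conditional size $2\kappa\tau$. By Lemma 4 the second lies in $[0,6\kappa\tau]$. So $Z$ has conditional size $8\kappa\tau$.

There are at most $n/\tau+1$ blocks. For $|\theta|\le1/(16\kappa\tau)$, Lemma 1 and (4.1) give
$$\mathrm Ee^{\theta(f_n-nH)}\le\exp\big(384\theta^2\kappa^2\tau^2(n/\tau+1)+3|\theta|\kappa\tau\big)\le6e^{384\theta^2\kappa^2\tau n}.$$
Take $\theta=\pm\gamma/(768\kappa^2\tau)$. ∎

*Proof of Theorem 4(b).* Let $\omega_t$ be the infinite past at time $t$. This is a stationary Markov chain, and it is ergodic because $\beta(t)\to0$. Let $Q$ be its transition operator.

Put $U_j(\omega)=H_j(\omega)-jH$ and $e=U_1$, so that $|e|\le\kappa$. The chain rule for entropy gives
$$U_j=e+QU_{j-1}.$$
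By Lemma 4 and (4.1), every $|U_j|$ is at most the integrable function $3\kappa(\tau(\omega)+\mathrm E\tau(\omega))$. The Cesàro means of the $U_j$ therefore have a weak limit point $U$ in $L^1$, and it satisfies $U=e+QU$.

We show that $\xi_t=U(\omega_t)-QU(\omega_{t-1})$ is square integrable. Let $\Phi_R(z)$ equal $z^2$ for $|z|\le R$ and $2R|z|-R^2$ otherwise. By convexity,
$$\Phi_R(U(\omega_1))-\Phi_R(QU(\omega_0))-\Phi_R'(QU(\omega_0))\,\xi_1$$
is nonnegative. It tends to $\xi_1^2$ as $R\to\infty$. By stationarity its mean is
$$\mathrm E[\Phi_R(U)-\Phi_R(U-e)]\le \mathrm E|U^2-(U-e)^2|\le\kappa(2\mathrm E|U|+\kappa).$$
Fatou's lemma gives $\mathrm E\xi_1^2<\infty$.

Let $s_t=-\log\Pr[y_t\mid\omega_{t-1}]$. It is square integrable, since $s_t\ge0$ and $\mathrm Ee^{s_t}\le k$. Then
$$d_t=s_t-H_1(\omega_{t-1})+\xi_t=s_t-H+U(\omega_t)-U(\omega_{t-1})$$
is a stationary ergodic martingale difference sequence in $L^2$. By [Bi], $n^{-1/2}\sum d_t$ converges to $N(0,\mathrm Ed_1^2)$. The boundary term $U(\omega_n)-U(\omega_0)$ is bounded in $L^1$.

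Finally, put $I_n=f_n-\sum_{t\le n}s_t$. It satisfies $\mathrm Ee^{-I_n}\le1$ and $\mathrm EI_n=H_n-nH$. By (4.1) it is also bounded in $L^1$. So $(f_n-nH)/\sqrt n$ has the same normal limit. ∎

**Remark.** Part (a) also covers the Phmc's of [Gi], which allow negative transition weights but give every string nonnegative probability. It suffices that 1 be a simple eigenvalue of the transition matrix and that all other eigenvalues have modulus less than 1.

Indeed, the laws of the future given finite pasts span a finite-dimensional space of signed measures. The shift acts on this space as a subquotient of the transition matrix. Its powers therefore converge geometrically, uniformly over these laws, and $\tau$ is finite.

### Mixing in $L^2$

Let $\rho(t)$ be the maximal correlation between functions of $(y_s)_{s\le0}$ and functions of $(y_s)_{s>t}$. It dominates the strong mixing coefficient. By running the mechanism of Section 3 at infinitely many scales, we show that $\rho$ does not control $V_n$.

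**Theorem 5** *There is an absolute $\lambda<1$ with the following property. For every positive sequence $\eta_n\to0$ there is a stationary source on 20 letters, with $\rho(t)\le\lambda^t$, such that for infinitely many $n$,*
$$\Pr[|V_n-h|>\eta_n]\ge1/30\qquad\text{for every real }h.$$

*Proof.* Let $\mathcal A$ consist of the identity and the four matrices $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$. By Selberg's theorem (see [Lu]) there is a $\lambda_0<1$ such that, for every $q$, averaging over $\mathcal A$ has norm at most $\lambda_0$ on the mean-zero functions on $SL_2(\mathbb Z/q)$.

**The source.** Let $\Gamma_i=SL_2(\mathbb Z/p_i)$, for distinct primes $p_i$ to be chosen large. Choose $b_i:\Gamma_i\to\{0,1\}$ so that, for each $z\ne I$, we have $b_i(w)\ne b_i(wz)$ for at least a tenth of all $w$. A random function works for large $p_i$. For each $z$ there are at least $|\Gamma_i|/3$ disjoint pairs $\{w,wz\}$, so the failure probability is exponentially small in $|\Gamma_i|$.

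Put $n_i=3\lceil C_i\log|\Gamma_i|\rceil$, where $C_i$ will depend only on $i$. The hidden state consists of a token $u^i\in\Gamma_i$ for every $i\ge1$, and a positive integer pointer $r$. At step $t$:

1. Choose a uniform $a_t\in\mathcal A$ and multiply every token by it on the left.
2. Independently for each $i$, reset $u^i$ to a uniform value with probability $1/n_i$.
3. Flip a fair coin $c_t$. Set $r=1$ if $c_t=0$, and increase $r$ by one otherwise.
4. Emit $(a_t,c_t,b_r(u^r))$.

In stationarity the tokens are independent and uniform, and $\Pr[r=i]=2^{-i}$.

**Mixing.** Every finite product of the $\Gamma_i$ is some $SL_2(\mathbb Z/q)$, and resetting is an $L^2$ contraction. So the token chain has norm at most $\lambda_0$ on mean-zero functions.

The pointer chain sends $\varphi(r)$ to $(\varphi(r+1)+\varphi(1))/2$, whose variance is at most $\frac12\mathrm E\varphi^2$. The two chains are independent. Hence $\rho(t)\le\lambda^t$ with $\lambda=\max(\lambda_0,2^{-1/2})$.

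**Separation.** Fix $i$, and write $\Gamma=\Gamma_i$ and $n=n_i$. Given the $a_t$ and the pointer, call a time interval *separating* if, in the absence of resets, the bits read from token $i$ during the interval determine its starting value.

Let $W$ be the averaging operator, and let $\Pi$ restrict functions to a set of density at most $9/10$. For $s\ge1$,
$$\|\Pi W^s\Pi\|\le\mu:=\lambda_0+\tfrac9{10}(1-\lambda_0)<1.$$
As in [AKS], a stationary walk lies in that set at $j$ prescribed times with probability at most $\mu^{j-1}$. Apply this to the sets $\{w:b_i(w)=b_i(wz)\}$. Summing over starting values and over $z$, an interval containing $j$ readings fails to separate with probability at most $|\Gamma|^2\mu^{j-1}$.

With probability tending to 1 as $p_i\to\infty$, the first and last thirds of $[1,n]$ each contain at least $2^{-i}n/6$ readings. Fix $C_i$ large enough that both thirds are then separating with probability tending to 1.

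**Fluctuation.** For large $p_i$, with probability at least $1/3$ both thirds separate and $c_1=0$. Condition on a sequence $(a_t,c_t)_{t\le n}$ of this kind. It determines the pointer, and the tokens are conditionally independent. So $f_n$ equals $n\log10$ plus a sum of independent terms, one for each token. The term for token $i$ is $X$, the negative logarithm of the conditional probability of its readings.

With probability at least $1/4$ token $i$ is never reset. In that case $X\le\log(4|\Gamma|)$.

With probability at least $1/9$ it is reset exactly once, in the middle third. Given the time of that reset, its readings are uniform on $|\Gamma|^2$ strings. At most $|\Gamma|^{3/2}$ strings can have $X\le\frac32\log|\Gamma|$. So for large $p_i$, we have $X>\frac32\log|\Gamma|$ with probability at least $1/10$.

Every interval shorter than $\frac12\log|\Gamma|-\log4$ thus misses $X$ with probability at least $1/10$. By independence the same is true of $f_n$. Removing the conditioning leaves probability at least $1/30$.

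Since $C_i$ is fixed and $\eta_n\to0$, we can choose $p_i$ so large that $2n\eta_n<\frac12\log|\Gamma|-\log4$. Doing this for every $i$ proves the theorem. ∎

## 5 Further Work

1. Does Theorem 3 hold with 0-1 labels? Is the product $\log k\log m$ in Theorem 1 necessary as $k$ grows?

2. Characterize the labelled expanders whose exponent is independent of $m$. By [Gi], this class includes the unifilar ones on a fixed alphabet.

3. Find a version of Theorem 2 for the log-likelihood ratio of two hidden Markov chains. This bears on the discrimination problem of [Gi].

4. Determine the rate of convergence in Theorem 4(b) in terms of the coefficients $\beta(t)$.
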